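# Instance-Optimal Private Distributed Learning without a Trusted Server

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-type methods are used in private federated learning in the hope of exploiting the curvature of the loss. We determine how much accuracy curvature can buy. Suppose that $K$ workers hold $s$ records each, gradients are bounded by $\Gamma$, and the whole transcript satisfies $\mu$-Gaussian differential privacy. Put $\sigma=\Gamma/(\mu s\sqrt K)$, and let $G(\sigma)$ be the expected decrease of the optimal value when the loss is tilted by an $N(0,\sigma^2I)$ vector. We prove that, near every convex instance, every protocol has excess loss at least $G(\sigma)$, up to logarithmic factors in $\sigma$. For losses whose smoothness constant times the diameter is $O(\Gamma)$, one protocol attains this bound on all instances at once. It allows arbitrarily heterogeneous workers and needs no more rounds than the non-private accelerated rate requires. Under strong convexity and a sample-size condition, a restarted version reproduces objective perturbation with $1+\eta$ times the noise of a single gradient release. Finally, some dependence on smoothness is necessary for all protocols that perturb gradients, Hessians or higher derivatives.

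**Keywords:** federated learning; Gaussian differential privacy; instance optimality; curvature

**MSC:** 68P27; 68W15; 90C25

## 1. Introduction

In federated learning (FL), workers keep their data and train a common model by exchanging messages with a server [1]. Cao, Guo and Zhang [2] proposed GDP-LocalNewton, which adds Gaussian noise to local gradients and Hessians in order to achieve Gaussian differential privacy (GDP) [3] against an onlooker who sees every message. Their privacy error grows with the number of iterations and does not decrease with the number of workers, and local computation adds a second error. Yet their experiments show a clear advantage over noisy gradient descent at the same privacy level. This raises a basic question: for a given loss, with its particular curvature, what is the best accuracy that a private protocol can reach?

The first requirement on such a protocol is that it uses few rounds. Noisy Newton methods were analyzed in [4,5] for a trusted curator, and federated versions appear in [6,7]. Accelerated first-order protocols with an untrusted server were given by Lowy and Razaviyayn [9] and Gao et al. [10].

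The second requirement is accuracy. The worst-case rates are known [8–10]. In our notation they are $\sigma D\sqrt d$ for convex losses on a domain of diameter $D$, and $\sigma^2d/\kappa$ for $\kappa$-strongly convex losses. Both charge every direction as if it were the flattest one. More is known with a trusted curator. Objective perturbation [11] and mirror descent give bounds in terms of the Gaussian width of the domain [12], localization adapts to growth conditions [13], and the inverse sensitivity mechanism is instance-optimal in one dimension [14]. We know of no instance-wise characterization in general dimension when the server is untrusted. In that setting nobody holds the global loss, and a worker may be unable to see its curvature at all.

We give such a characterization and meet both requirements together.

- **Upper bound (Theorem 2).** After $T$ rounds, our protocol *GDP-Secant* has excess loss at most $G(2\tau)+O(T^{-2})$, where $\tau$ grows only logarithmically in $T$. The partition of the data is arbitrary, local privacy ($s=1$) is included, and only the global loss has to be convex.
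- **No loss from composition (Theorem 3).** Assume strong convexity and a sample-size condition of the type used in [2], with $s\sqrt K$ in place of $s$. Then the entire optimization costs essentially as much noise as one gradient release.
- **Optimality at every instance (Theorem 4).** No interactive protocol, with any number of rounds and messages of any size, can beat $G(\sigma)$ locally by more than logarithmic factors in $\sigma$.
- **The role of smoothness (Theorem 5).** If the smoothness constant is polynomially large, protocols based on noisy derivatives of any order can miss $G(\sigma)$ by an arbitrary polynomial factor.

The ingredients of the protocol are known. We use the accelerated iteration of [15] and recursive gradient differences [16]. Such differences were privatized in [17–19], and Choquette-Choo et al. [20] combined them with acceleration to obtain worst-case rates. Our contribution is to treat the accumulated noise as a martingale *tilt of the loss*. This avoids paying for the norm of the noise, which is where the dimension enters the usual analysis. Gaussian smoothing of a convex conjugate, which defines $G$, also appears in online learning [21]. Our lower bound repeatedly feeds a protocol its own posterior mean. It uses the standard factorization of transcripts, as in [22]. The hard function in Theorem 5 is related to the one of Menart and Nikolov [23], who bound the number of oracle calls. We place no limit on that number.

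## 2. GDP-Secant

This section sets up the problem and the privacy model, describes the protocol, and states the results.

### 2.1. Problem Formulation

#### 2.1.1. Some Notations and Symbols

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$. The letter $Z$, with or without indices, denotes a fresh standard Gaussian vector. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information.

#### 2.1.2. Fundamental Problem

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with diameter $D$. A record is identified with its loss $f_i$. We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathcal W$. Fix a minimizer $w^*$ and define

$$
\tilde f(w)=f(w)-f(w^*),\qquad
\Psi(\xi)=\max_{w\in\mathcal W}\big\{\langle\xi,w-w^*\rangle-\tilde f(w)\big\},\qquad
G(\tau)=\mathbb E\,\Psi(\tau Z).\tag{1}
$$

The function $\Psi$ is convex, and $0\le\Psi(\xi)\le D\|\xi\|$. Hence $G$ is convex and nondecreasing on $[0,\infty)$, with $G(0)=0$. In particular, $G(\tau/a)\le G(\tau)/a$ for $a\ge1$. We will also use the following rearrangement of the definition of $\Psi(-2\xi)$:

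$$
\tilde f(w)\le2\big[\tilde f(w)+\langle\xi,w-w^*\rangle\big]+\Psi(-2\xi),\qquad w\in\mathcal W.\tag{2}
$$

#### 2.1.3. Data Distribution

The $n=Ks$ records are divided arbitrarily among $K$ workers, with $s$ records each. The average loss of worker $k$ is $f^k$.

A *protocol* has finitely many rounds. Each message of a worker depends on its own records, its own independent randomness, and the public transcript so far. The server has no data. Its randomness, its broadcasts and its output $\hat w\in\mathcal W$ belong to the transcript.

### 2.2. Gaussian Differential Privacy

**Definition 1** ([3])**.** A protocol is $\mu$-GDP if, for any two datasets that differ in one record, every level-$\alpha$ test between the two laws of the transcript has type II error at least $\Phi(\Phi^{-1}(1-\alpha)-\mu)$. Here $\Phi$ is the standard normal distribution function.

**Lemma 1** ([3])**.** *Adding $(\Delta/\mu)Z$ to a statistic of $\ell_2$-sensitivity at most $\Delta$ is $\mu$-GDP. For fixed numbers $\mu_t$, an adaptive composition of $\mu_t$-GDP steps is $(\sum_t\mu_t^2)^{1/2}$-GDP.*

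**Lemma 2** (Group privacy and Blackwell's theorem [3])**.** *Let $P,P'$ be the transcript laws of a $\mu$-GDP protocol on datasets that differ in $j$ records. They are mutually absolutely continuous, and*

$$
\mathrm{KL}(P'\|P)\le j^2\mu^2/2,\qquad\chi^2(P'\|P)\le e^{j^2\mu^2}-1,\qquad\mathrm{TV}(P',P)\le2\Phi(j\mu/2)-1.
$$

Throughout, $\Gamma$ bounds the gradient of each record, $B$ bounds its Lipschitz constant, and

$$
\sigma=\frac{\Gamma}{\mu s\sqrt K}.
$$

If every worker spends its whole budget on one gradient, the averaged noise is $2\sigma Z$.

### 2.3. GDP-Secant Algorithm

The server runs the following accelerated iteration on a closed convex set $\mathcal C\subseteq\mathcal W$. Here $x_0=v_0\in\mathcal C$, $\alpha_t=2/(t+1)$, and $M$ is the smoothness constant of $f$:

$$
y_t=(1-\alpha_t)x_{t-1}+\alpha_tv_{t-1},\quad
v_t=\Pi_{\mathcal C}\Big(v_{t-1}-\frac{t}{2M}\hat g_t\Big),\quad
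x_t=(1-\alpha_t)x_{t-1}+\alpha_tv_t.\tag{3}
$$

For $t\ge2$ we have $y_t-y_{t-1}=\alpha_t(v_{t-1}-x_{t-1})+\alpha_{t-1}(v_{t-1}-v_{t-2})$. Thus, whatever the vectors $\hat g_t$ are,

$$
\|y_t-y_{t-1}\|\le4\,\mathrm{diam}(\mathcal C)/t.\tag{4}
$$

The gradient estimates come from two kinds of rounds, each with a number $\ell_t$ fixed in advance.

- In an *anchor round*, worker $k$ reports $\nabla f^k(y_t)$, and $\ell_t=\Gamma$. The average report becomes $\hat g_t$.
- In an *increment round*, it reports $\nabla f^k(y_t)-\nabla f^k(y_{t-1})$, and $\ell_t\ge B\|y_t-y_{t-1}\|$. The average report is added to $\hat g_{t-1}$ to give $\hat g_t$.

Rounds are grouped into *blocks*. In a block with budget $\nu$ and $\Lambda=\sum_t\ell_t$, each report is perturbed by $\frac{2\sqrt{\ell_t\Lambda}}{\nu s}Z_t^k$. The averaged noises of the block then have a sum with law

$$
N(0,\tau^2I),\qquad\tau=\frac{2\Lambda}{\nu s\sqrt K}.\tag{5}
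$$

The noise is therefore governed by the length of the path, and depends on the number of steps only through this length.

**Algorithm 1** (GDP-Secant)

1. Run $T$ steps of (3) with $\mathcal C=\mathcal W$.
2. Use an anchor round for $t=1$ and increment rounds with $\ell_t=4BD/t$ for $t\ge2$. All rounds form one block with budget $\mu$.
3. Output $\hat w=x_T$.

For $\kappa$-strongly convex $f$, we restart on shrinking balls. Given an integer $L\ge2$ and $\eta\in(0,1]$, set

$$
T_0=\big\lceil23\sqrt{M/\kappa}\,\big\rceil,\quad\nu=\mu\sqrt{\frac{\eta}{8L}},\quad\tau_a=\frac{2\Gamma}{\nu s\sqrt K},\quad\beta=\sqrt d+2\sqrt L,\quad r_j=2^{1-j}D.
$$

Let $j^*$ be the largest $j\in\{1,\dots,L\}$ with $r_j\ge4\beta\tau_a/\kappa$, or $1$ if there is none.

**Algorithm 2** (Restarted GDP-Secant)

Choose $c_1\in\mathcal W$. For $j=1,\dots,L$, do the following.

1. If $j\le j^*$, replace the gradient estimate by an anchor round at $c_j$. This is a block of its own, with budget $\nu$ if $j<j^*$ and $\mu\sqrt{1-\eta/4}$ if $j=j^*$.
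2. Run $T_0$ steps of (3) on $\mathcal C_j=\{w\in\mathcal W:\|w-c_j\|\le r_j\}$, starting at $c_j$. Take the current estimate as $\hat g_1$, and use increment rounds with $\ell_t=8Br_j/t$ for $t\ge2$.
3. Set $c_{j+1}=x_{T_0}$, and move the estimate to $c_{j+1}$ by one more increment round with $\ell=2Br_j$. The rounds of steps 2 and 3 form one block with budget $\nu$.

Output $\hat w=c_{L+1}$.

### 2.4. Theoretical Results

#### 2.4.1. Assumptions on the Loss Functions

**Assumption 1.** Each $f_i$ is differentiable. On $\mathcal W$, we have $\|\nabla f_i\|\le\Gamma$ and $\nabla f_i$ is $B$-Lipschitz.

**Assumption 2.** On $\mathcal W$, the global loss $f$ is convex and $\nabla f$ is $M$-Lipschitz. One may always take $M=B$.

**Assumption 3.** On $\mathcal W$, the global loss $f$ is $\kappa$-strongly convex, where $0<\kappa\le M$.

Privacy is required for all datasets that satisfy Assumption 1. The other two assumptions are used only for accuracy.

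#### 2.4.2. Privacy

**Theorem 1.** *Under Assumption 1, Algorithms 1 and 2 are $\mu$-GDP.*

**Proof.** Fix the earlier messages. They determine the query points, which satisfy (4). Replacing one record changes the noiseless report of one worker, by at most $2\ell_t/s$. By Lemma 1, a round in a block with budget $\nu$ is $\nu\sqrt{\ell_t/\Lambda}$-GDP, so the block is $\nu$-GDP. This covers Algorithm 1. In Algorithm 2, the squared budgets sum to at most $2L\nu^2+\mu^2(1-\eta/4)=\mu^2$. ∎

#### 2.4.3. Convergence Analysis

The next lemma isolates the effect of the noise. No norm of the noise appears in it.

**Lemma 3.** *Let $\varphi$ be convex with $M$-Lipschitz gradient on $\mathcal C$. Run (3) with $\hat g_t=\nabla\varphi(y_t)+\zeta_t$, for arbitrary vectors $\zeta_t$. Put $A_t=t(t+1)/2$. Then, for every $u\in\mathcal C$,*

$$
\varphi(x_T)-\varphi(u)+\langle\zeta_T,x_T-u\rangle\le\frac{2M\|x_0-u\|^2}{T^2}+\sum_{t=2}^T\frac{A_{t-1}}{A_T}\langle\zeta_t-\zeta_{t-1},x_{t-1}-u\rangle.\tag{6}
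$$

**Proof.** See Appendix B.1. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\tilde f(\hat w)\le G\Big(4\sigma\Big(1+\frac{4BD}{\Gamma}\log T\Big)\Big)+\frac{4MD^2}{T^2}.
$$

**Proof.** See Appendix C.1. ∎

**Remark 1.** Each message has $d$ coordinates. The step sizes are those of the non-private method, and no line search or knowledge of $G$ is needed. There is no error term for the heterogeneity of the workers.

For strongly convex $f$, let $w(\xi)$ be the minimizer of $f+\langle\xi,\cdot\rangle$ over $\mathcal W$. This is the output of objective perturbation.

**Theorem 3.** *Let Assumptions 1–3 hold, let $2^{-L}D\le\sigma/\kappa$, and suppose that*

$$
s\sqrt K\ge C_0\,\frac{L\log T_0}{\eta^2}\cdot\frac{B(\sqrt d+2\sqrt L)}{\kappa\mu},\qquad C_0=6\times10^4.\tag{7}
$$

*Algorithm 2 uses $O(L\sqrt{M/\kappa})$ rounds. There is a vector $\xi\sim N(0,\tau^2I)$ with $\tau\le(2+\eta)\sigma$ such that, with probability at least $1-2^{-L}$,*

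$$
\|\hat w-w(\xi)\|\le2^{-L}D.
$$

*Consequently $\mathbb E\tilde f(\hat w)\le G(6\sigma)+2^{1-L}\Gamma D$. If $\nabla^2f\succeq H\succ0$ on $\mathcal W$, then*

$$
\mathbb E\tilde f(\hat w)\le\frac{(2+\eta)^2}{2}\cdot\frac{\Gamma^2\operatorname{tr}(H^{-1})}{\mu^2s^2K}+2^{1-L}\Gamma D.
$$

**Proof.** See Appendix C.2. ∎

**Remark 2.** The analysis in [2] asks for $s$ of order $B\sqrt{Td}/(\kappa\mu)$, up to logarithms, and for a random partition. Condition (7) concerns $s\sqrt K$ instead. The resulting noise level has no factor of $T$, $B$, $1/\kappa$ or any logarithm.

#### 2.4.4. Lower Bounds

A protocol can be tailored to a single dataset, so optimality at an instance must be measured on a neighborhood. We choose the neighborhood small enough that its members are, on average, essentially no harder than its center.

**Definition 2.** A *local perturbation* of a dataset $\mathcal S$ is a random dataset satisfying Assumption 1, with the following two properties.

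1. It is obtained from $\mathcal S$ by adding linear functions to at most $\lceil\sqrt{d/K}/\mu\rceil$ records of each worker.
2. Its global loss is $f-\langle\theta,\cdot\rangle$, where $\mathbb E\psi(\theta)\le\mathbb E\psi(\sigma Z)$ for every convex $\psi$.

The *local risk* $\mathcal R(\mathcal S)$ is the infimum over $\mu$-GDP protocols of the supremum over local perturbations of the expected excess loss on the perturbed dataset. The protocol may depend on $\mathcal S$.

**Theorem 4.** *Let $\mathcal S$ satisfy Assumptions 1 and 2, with $\|\nabla f_i\|\le\Gamma/2$. Suppose that $\mu\le1$ and $d\le\mu^2s^2K$. There is an absolute constant $c>0$ such that, for all integers $L\ge\log(16d)$ and $T\ge1$,*

$$
G\Big(\frac{c\,\sigma}{L^{3/2}}\Big)-2^{-L}\Gamma D\ \le\ \mathcal R(\mathcal S)\ \le\ G\Big(\sigma\Big(5+\frac{16BD}{\Gamma}\log T\Big)\Big)+\frac{4MD^2}{T^2}.
$$

*Under the hypotheses of Theorem 3, we also have $\mathcal R(\mathcal S)\le G(7\sigma)+2^{1-L}\Gamma D$. The upper bounds are attained by Algorithms 1 and 2, which do not depend on $\mathcal S$.*

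**Proof.** See Appendix C.3. ∎

**Remark 3.** The condition $d\le\mu^2s^2K$ is the range in which the worst-case rate $\sigma D\sqrt d$ is nontrivial. The additive terms become polynomially small with logarithmic $L$ and $\log T$. Thus $G$ determines the local risk, up to logarithmic factors in $\sigma$, whenever $BD=O(\Gamma)$ or Theorem 3 applies. In these regimes, noisy Hessians, local computation and additional rounds can gain at most those factors.

The last theorem concerns the remaining regime, in which $B$ is large.

**Definition 3.** A *derivative-perturbation protocol* has finitely many steps. Step $t$ has a worker and a weight $p_t>0$, both fixed in advance, and the weights of each worker sum to at most $1$. From the transcript one chooses points $y_t,y_t'\in\mathcal W$ and a map $\phi_t$ from losses to the unit ball of a Euclidean space. The vector $\phi_t(f_i)$ may depend only on the values and derivatives, of any order, of $f_i$ at $y_t$ and $y_t'$. The worker sends the average of $\phi_t$ over its records plus $\frac{2}{\mu s\sqrt{p_t}}Z_t$.

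These protocols are $\mu$-GDP by Lemma 1. They include noisy gradient descent, noisy Newton methods with local steps, line searches based on noisy function values, and Algorithms 1 and 2.

**Theorem 5.** *Fix $p\ge9$, and let $q$ be a sufficiently large even integer. Let $d=q^{30}$, $\Gamma=1$ and $B=M=2q^{30+p}$, and let $\mathcal W$ be the unit ball. Suppose that $4q^{1/3}\le\mu s\sqrt{K/d}\le8q^{1/3}$. For every derivative-perturbation protocol there is a dataset of identical convex $C^\infty$ records, satisfying Assumptions 1 and 2, on which*

$$
G(q^{1/3}\sigma)\le2q^{-p}\qquad\text{but}\qquad\mathbb E\tilde f(\hat w)\ge q^{-8}/4.
$$

**Proof.** See Appendix D. ∎

## 3. Evaluation on Examples

Table 1 evaluates $G$ in several standard situations. Each row follows by inserting the stated lower bound on $\tilde f$ into (1). In the second row we first add and subtract $\frac\lambda2\|w-w^*\|^2$. Theorem 2 applies to all rows simultaneously.

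**Table 1.** Bounds on $G$. Here $v=w-w^*$, and $\mathcal T$ is the tangent cone of $\mathcal W$ at $w^*$.

| Property of the instance | Upper bound on $G(\tau)$ |
|---|---|
| None | $\tau\,\mathbb E\max_{w\in\mathcal W}\langle Z,w\rangle\le\tau D\sqrt d$ |
| $\tilde f\ge\frac12v^\top Hv$, with $H\succeq0$ | $\frac12\inf_{\lambda>0}\{\tau^2\operatorname{tr}((H+\lambda I)^{-1})+\lambda D^2\}$ |
| $\tilde f\ge\frac\kappa2\lVert v\rVert^2$ | $\frac{\tau^2}{2\kappa}\mathbb E\lVert\Pi_{\mathcal T}Z\rVert^2$ |
| $\tilde f\ge\frac\kappa p\lVert v\rVert^p$, with $p\ge2$ | $\kappa^{-1/(p-1)}(\tau\sqrt d)^{p/(p-1)}$ |

For smooth losses, the first and last rows carry the width and growth rates of [12,13] over to an untrusted server. In the third row, let $\mathcal W$ be an $\ell_1$ ball and $w^*$ an $m$-sparse point of its boundary. Then $\mathbb E\|\Pi_{\mathcal T}Z\|^2=O(m\log(ed/m))$ [24], and this quantity replaces $d$.

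The second row shows what a Newton method could hope to gain. Suppose that $H$ has one eigenvalue $M/d$ and that all the others equal $M$. The worst-case rate $\sigma^2d/\kappa$ is $\sigma^2d^2/M$, whereas $G(\sigma)\le\sigma^2d/M$. Algorithm 2 realizes this improvement by a factor of order $d$ without releasing a Hessian.

## 4. Conclusions

For smooth convex problems, the cost of privacy in FL at a given instance is, up to logarithms, the effect of one Gaussian tilt on that instance. This accuracy can be reached at the accelerated round complexity, without a trusted server and without any similarity between the workers.

Three limitations remain. The lower bound loses logarithmic factors. Theorem 5 covers derivative-perturbation protocols only, so we do not know whether unrestricted local computation can remove the dependence on $BD/\Gamma$. Finally, our results concern the empirical loss and take the gradient bound $\Gamma$ as given.

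## Appendix A. Some Auxiliary Lemmas

**Lemma A1** (Concentration [25])**.** *Let $t\ge0$.*

1. *In $\mathbb R^d$, $\Pr(\|Z\|>\sqrt d+t)\le e^{-t^2/2}$.*
2. *If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $P$ is an orthogonal projection of rank at most $r$, then $\Pr(\|Pu\|\ge\sqrt{r/m}+t)\le e^{-(m-2)t^2/2}$.*

**Lemma A2** (Information inequalities [26])**.**

1. *For every law $Q$, $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q)$.*
2. *Let $U\to X\to Y$ be a Markov chain in which any two laws $P_{Y|X=x}$ are within total variation $\delta$. Then $I(U;Y)\le\delta\,I(U;X)$.*
3. *If an event has probability $a$ under $P_{XY}$ and at most $b$ under $P_X\otimes P_Y$, then $a\log(1/b)\le I(X;Y)+\log2$.*
4. *For every $u>0$, the entropy of a Bernoulli$(a)$ variable is at most $ua+e^{-u}$.*
5. *For every $Y$ jointly distributed with $Z$, $\mathbb E\|\mathbb E[Z\mid Y]\|^2\le2I(Z;Y)$.*

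Item 4 is the Gibbs inequality combined with $\log(1+e^{-u})\le e^{-u}$. Item 5 holds because a law with mean $m$ has divergence at least $\|m\|^2/2$ from $N(0,I)$.

## Appendix B. The Proofs of Two Lemmas

### Appendix B.1. The Proof of Lemma 3

Put $\varphi_t=\varphi+\langle\zeta_t,\cdot\rangle$. This function is convex and $M$-smooth, and $\hat g_t=\nabla\varphi_t(y_t)$. We have

$$
A_tx_t=A_{t-1}x_{t-1}+tv_t,\qquad x_t-y_t=\alpha_t(v_t-v_{t-1}),\qquad A_t\alpha_t^2\le2.
$$

Smoothness, followed by convexity, gives

$$
\begin{aligned}
A_t\varphi_t(x_t)&\le A_t\big[\varphi_t(y_t)+\langle\hat g_t,x_t-y_t\rangle\big]+M\|v_t-v_{t-1}\|^2\\
&\le A_{t-1}\varphi_t(x_{t-1})+t\varphi_t(u)+t\langle\hat g_t,v_t-u\rangle+M\|v_t-v_{t-1}\|^2.
\end{aligned}
$$

The point $v_t$ minimizes the $2M$-strongly convex function $t\langle\hat g_t,v\rangle+M\|v-v_{t-1}\|^2$ over $\mathcal C$. Hence the last two terms sum to at most $M\|v_{t-1}-u\|^2-M\|v_t-u\|^2$. With $E_t=\varphi_t(x_t)-\varphi_t(u)$, we obtain

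$$
A_tE_t+M\|v_t-u\|^2\le A_{t-1}\big[E_{t-1}+\langle\zeta_t-\zeta_{t-1},x_{t-1}-u\rangle\big]+M\|v_{t-1}-u\|^2.
$$

The bracket is absent for $t=1$, since $A_0=0$. Sum over $t$ and divide by $A_T\ge T^2/2$. ∎

### Appendix B.2. Encoding a Tilt

**Lemma A3.** *Let $\mu\le1$, fix a $\mu$-GDP protocol, and let $\mathcal S$ be as in Theorem 4. For each $\theta$ with $\|\theta\|\le\Gamma/2$ there is a random dataset that satisfies Assumption 1 and has global loss $f-\langle\theta,\cdot\rangle$. It is obtained by adding linear functions to at most $\lceil2s\|\theta\|/\Gamma\rceil$ records of each worker. The law $Q_\theta$ of the transcript on this dataset satisfies*

$$
\mathrm{KL}(Q_\theta\|Q_0)\le4\Big(\frac{2\|\theta\|}{\sigma}+1\Big)^2,\tag{A1}
$$

$$
\mathrm{TV}(Q_\theta,Q_{\theta'})\le0.7\qquad\text{if }\|\theta\|,\|\theta'\|\le\sigma/64.\tag{A2}
$$

**Proof.** Let $N=\lceil2n\|\theta\|/\Gamma\rceil\le n$. If $N=0$, use $\mathcal S$ itself. Otherwise we select $N'\ge N$ records and subtract $\langle n\theta/N',\cdot\rangle$ from each. This gives the required global loss, and Assumption 1 holds because $n\|\theta\|/N'\le\Gamma/2$. We show that the selection can be made so that

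$$
\mathrm{KL}(Q_\theta\|Q_0)\le4\mu^2N^2/K.\tag{A3}
$$

By the chain rule, the density of a transcript is a product with one factor for each worker, and this factor involves only that worker's records. Modifying worker $k$ therefore multiplies the density by a function $\lambda_k$ of the transcript. This function does not depend on which other workers are modified.

*Case $N\ge K$.* Select $j=\lceil N/K\rceil\le2N/K$ records of every worker. Let $Q^{-k}$ be the law when worker $k$ is restored to its original data. By Lemma 2,

$$
\mathrm{KL}(Q_\theta\|Q_0)=\sum_k\mathbb E_{Q_\theta}\log\lambda_k=\sum_k\mathrm{KL}(Q_\theta\|Q^{-k})\le Kj^2\mu^2/2\le2\mu^2N^2/K.
$$

*Case $1\le N<K$.* Form $N$ disjoint groups of $g=\lfloor K/N\rfloor\ge K/(2N)$ workers. Independently in each group, choose one worker uniformly and select its first record. Then

$$
\frac{dQ_\theta}{dQ_0}=\prod_J\bar\lambda_J,\qquad\bar\lambda_J=\frac1g\sum_{k\in J}\lambda_k,
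$$

where $J$ ranges over the groups. Let $Q^{-J}$ be the law when group $J$ is left unmodified.

For distinct $k,l\in J$, the measure $\lambda_k\lambda_lQ^{-J}$ is a transcript law, so $\mathbb E_{Q^{-J}}\lambda_k\lambda_l=1$. Conditioning on the choices in the other groups and applying Lemma 2 gives $\mathbb E_{Q^{-J}}\lambda_k^2\le e^{\mu^2}$. By Jensen's inequality,

$$
\mathbb E_{Q_\theta}\log\bar\lambda_J\le\log\mathbb E_{Q^{-J}}\bar\lambda_J^2\le\frac{e^{\mu^2}-1}{g}\le\frac{4\mu^2N}{K}.
$$

Summing over the $N$ groups proves (A3).

Since $\mu N/\sqrt K\le2\|\theta\|/\sigma+1$, inequality (A1) follows. For (A2), put $z=\sqrt K/(32\mu)$, so that $N\le\lceil z\rceil$ whenever $\|\theta\|\le\sigma/64$. If $z\le1$, the datasets for $\theta$ and $\theta'$ differ in at most two records, and Lemma 2 gives the bound $2\Phi(1)-1<0.7$. If $z>1$, then $N\le2z$ and (A3) is at most $1/64$. By Pinsker's inequality, both laws are then within $0.09$ of $Q_0$. ∎

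## Appendix C. The Proofs of Main Theorems

### Appendix C.1. The Proof of Theorem 2

The reports telescope, so $\hat g_t=\nabla f(y_t)+\zeta_t$, where $\zeta_t$ is the sum of the averaged noises of rounds $1,\dots,t$. The increment $\zeta_t-\zeta_{t-1}$ is centered and independent of $x_{t-1}$. Take expectations in (6), with $\varphi=f$ and $u=w^*$:

$$
\mathbb E\big[\tilde f(x_T)+\langle\zeta_T,x_T-w^*\rangle\big]\le2MD^2/T^2.
$$

We have $\Lambda\le\Gamma+4BD\log T$. By (5), $\zeta_T\sim N(0,\tau^2I)$ with $\tau\le2\sigma(1+4(BD/\Gamma)\log T)$. Now (2) gives $\mathbb E\tilde f(x_T)\le4MD^2/T^2+G(2\tau)$. ∎

### Appendix C.2. The Proof of Theorem 3

Let $\xi_j$ be the error of the gradient estimate at $c_j$ after step 1 of phase $j$. Let $\xi=\xi_{L+1}$ be the error of the final estimate. Denote by $\tau_j$ the noise level (5) of the increment block of phase $j$. This block has $\Lambda\le Br_j(8\log T_0+2)\le9Br_j\log T_0$. By (7),

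$$
\frac{\beta\tau_j}{\kappa}\le\varepsilon r_j,\qquad\varepsilon=\frac{51\eta^{3/2}}{C_0\sqrt L}\le\frac1{1024}.\tag{A4}
$$

*The law of $\xi$.* The vector $\xi$ is the noise of the anchor in phase $j^*$ plus the noises of the increment blocks $j\ge j^*$. These are independent Gaussians with deterministic variances, so $\xi\sim N(0,\tau^2I)$ for some $\tau$. Since $r_L\le2\sigma/\kappa<4\beta\tau_a/\kappa$, the definition of $j^*$ gives $r_{j^*}<8\beta\tau_a/\kappa$. Using (A4) and $\tau_a=2\sigma\sqrt{8L/\eta}$, we find

$$
\tau\le\frac{2\sigma}{\sqrt{1-\eta/4}}+\sum_{j\ge j^*}\tau_j\le\Big(2+\frac\eta2\Big)\sigma+16\varepsilon\tau_a\le(2+\eta)\sigma.
$$

*Tracking the perturbed minimizer.* We show by induction that $\|w(\xi_j)-c_j\|\le r_j$, outside a small exceptional event. This holds for $j=1$ because $r_1=D$. Suppose that it holds for $j$, and condition on the past. Apply Lemma 3 with $\varphi=f+\langle\xi_j,\cdot\rangle$ and $u=w(\xi_j)\in\mathcal C_j$. Here $\zeta_t$ is the noise accumulated within the phase, and we write $\zeta$ for its value after step 3.

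The sum in (6) is a martingale with conditionally Gaussian increments. Their variances have deterministic bounds that sum to at most $(2r_j\tau_j)^2$. By the Chernoff bound and Lemma A1, each of the following fails with probability at most $e^{-2L}$:

$$
\text{the sum in (6) is at most }2r_j\beta\tau_j,\qquad\|\zeta_{T_0}\|\le\beta\tau_j,\qquad\|\zeta\|\le\beta\tau_j.
$$

When all three hold, strong convexity and (A4) give

$$
\frac\kappa2\|c_{j+1}-u\|^2\le\frac{2Mr_j^2}{T_0^2}+4r_j\beta\tau_j\le\frac{\kappa r_j^2}{128}.
$$

Thus $\|c_{j+1}-u\|\le r_j/8$.

The map $w(\cdot)$ is $1/\kappa$-Lipschitz. If $j\ge j^*$, then $\xi_{j+1}=\xi_j+\zeta$, so $\|w(\xi_{j+1})-u\|\le\varepsilon r_j$. If $j<j^*$, then $\xi_j$ and $\xi_{j+1}$ are anchor noises. Each anchor noise has norm at most $\beta\tau_a$, except with probability $e^{-2L}$. In that case $\|w(\xi_{j+1})-u\|\le2\beta\tau_a/\kappa\le r_j/4$. Either way $\|w(\xi_{j+1})-c_{j+1}\|\le r_j/2$, which completes the induction. The total failure probability is at most $4Le^{-2L}\le2^{-L}$.

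*Excess loss.* Since $f$ is $\Gamma$-Lipschitz, $\mathbb E\tilde f(\hat w)\le\mathbb E\tilde f(w(\xi))+2^{1-L}\Gamma D$. At $w=w(\xi)$ the bracket in (2) is nonpositive, so $\mathbb E\tilde f(w(\xi))\le G(2\tau)\le G(6\sigma)$. If $\nabla^2f\succeq H$, put $v=w^*-w(\xi)$. The optimality of $w(\xi)$ gives

$$
\tilde f(w(\xi))\le\langle\xi,v\rangle-\tfrac12v^\top Hv\le\tfrac12\xi^\top H^{-1}\xi.
$$

Taking expectations finishes the proof. ∎

### Appendix C.3. The Proof of Theorem 4

*Upper bounds.* A linear tilt preserves Assumptions 2 and 3. For the loss $f-\langle\theta,\cdot\rangle$, the quantity (1) equals

$$
G_\theta(\tau)=\mathbb E\Psi(\theta+\tau Z)-\Psi(\theta)\le\mathbb E\Psi(\theta+\tau Z).
$$

The right side is convex in $\theta$. For a local perturbation, therefore,

$$
\mathbb E\,G_\theta(\tau)\le G\big(\sqrt{\sigma^2+\tau^2}\big)\le G(\sigma+\tau).
$$

Now apply Theorems 2 and 3 conditionally on the perturbed dataset.

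*Lower bound.* Fix a $\mu$-GDP protocol. Put $\tau=\sigma/(1000\sqrt L)$ and $\beta=\sqrt d+2\sqrt L$. In this part $Z$ is one fixed Gaussian vector.

**Step 1: a sequence of priors.** Let $\theta_0=\tau Z\,\mathbf 1\{\|Z\|\le\beta\}$. Given $\theta_i$, draw a transcript $Y_i$ from $Q_{\theta_i}$ with fresh randomness, and set

$$
\theta_{i+1}=\mathbb E[\theta_i\mid Y_i].
$$

All these vectors have norm at most $\tau\beta\le\sigma\sqrt d/2\le\Gamma/2$. Hence Lemma A3 applies, and it modifies at most $\lceil\sqrt{d/K}/\mu\rceil$ records of each worker.

We claim that

$$
\theta_i=\tau\,\mathbb E[Z\mid\theta_i].\tag{A5}
$$

For $i=0$ this follows from symmetry. If it holds for $i$, the Markov chain $Z\to\theta_i\to Y_i$ gives $\tau\mathbb E[Z\mid Y_i]=\theta_{i+1}$. Conditioning on $\theta_{i+1}$ proves it for $i+1$. By (A5), Jensen's inequality and $\tau\le\sigma$, each $\theta_i$ defines a local perturbation.

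**Step 2: the risks telescope.** Let $R_i$ be the expected excess loss under the $i$-th perturbation. The output $\hat w$ is a function of $Y_i$, so

$$
\begin{aligned}
R_i&=\mathbb E\Psi(\theta_i)-\mathbb E\big[\langle\theta_i,\hat w-w^*\rangle-\tilde f(\hat w)\big]\\
&=\mathbb E\Psi(\theta_i)-\mathbb E\big[\langle\theta_{i+1},\hat w-w^*\rangle-\tilde f(\hat w)\big]
\ \ge\ \mathbb E\Psi(\theta_i)-\mathbb E\Psi(\theta_{i+1}).
\end{aligned}\tag{A6}
$$

**Step 3: the information contracts.** Let $m_i=I(Z;\theta_i)$. By data processing, Lemma A2(1) and (A1),

$$
m_1\le4(\sqrt d+1)^2\le16d\le e^L.
$$

Fix $i\ge1$ and put $V_i=\mathbb E\|\theta_i\|^2/\sigma^2$. By (A5) and Lemma A2(5),

$$
V_i\le2\cdot10^{-6}\,m_i/L.
$$

Let $b=\mathbf 1\{\|\theta_i\|>\sigma/64\}$, with entropy $h(b)$. Then

$$
m_{i+1}\le I(Z;Y_i)\le h(b)+\Pr(b=1)\,I(Z;Y_i\mid b=1)+\Pr(b=0)\,I(Z;Y_i\mid b=0).
$$

We bound the three terms in turn.

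- Markov's inequality gives $\Pr(b=1)\le64^2V_i$. By Lemma A2(4), $h(b)\le2L\cdot64^2V_i+e^{-2L}$.
- When $b=1$, the bound (A1) is at most $4\cdot66^2\|\theta_i\|^2/\sigma^2$. By Lemma A2(1), the second term is at most $4\cdot66^2V_i$.
- By (A2) and Lemma A2(2), the third term is at most $0.7\,I(Z;\theta_i\mid b)$. This is at most $0.7m_i$, because $b$ is a function of $\theta_i$.

Together these give $m_{i+1}\le0.8m_i+e^{-2L}$. Consequently

$$
m_{15L}\le0.8^{14L}e^L+5e^{-2L}\le6e^{-2L}.
$$

**Step 4: conclusion.** Recall that $0\le\Psi(\xi)\le D\|\xi\|$. By (A5) and Lemma A2(5),

$$
\mathbb E\Psi(\theta_{15L})\le\sqrt{12}\,\tau De^{-L}.
$$

By the Cauchy–Schwarz inequality and Lemma A1,

$$
\mathbb E\Psi(\theta_0)\ge G(\tau)-\tau D\sqrt d\,e^{-L}.
$$

Sum (A6) over $0\le i<15L$ and use $\tau\sqrt d\le\Gamma/1000$. For some $i$,

$$
R_i\ge\frac{G(\tau)-2^{-L}\Gamma D}{15L}\ge G\Big(\frac{\tau}{15L}\Big)-2^{-L}\Gamma D.
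$$

This proves the lower bound with $c=1/15000$. ∎

## Appendix D. Protocols That Perturb Derivatives

We prove Theorem 5. The hard loss forces a successful protocol to visit many nearly independent directions of a hidden subspace. Doing so would reveal more information than the privacy budget permits. All asymptotic statements refer to $q\to\infty$ and are uniform over protocols.

### Appendix D.1. Construction

Set

$$
m=q^{13},\qquad\gamma=q^{-2},\qquad a=q^{-6},\qquad\varrho=q^{-p},\qquad b_j=(q+2-j)\gamma.
$$

Let $V$ be a uniformly random $m$-dimensional subspace of $\mathbb R^d$. Let $e_1,\dots,e_q$ be a uniformly random orthonormal family in $V$. The point $w^\circ=\sum_jb_je_j$ lies in $\mathcal W$. For $1\le i\le q$, define

$$
F_i(w)=\max\Big\{\mathrm{dist}(w,V),\ a\max_{j\le i}\big(b_j-\langle e_j,w\rangle\big)\Big\},\qquad
F(w)=\max\Big\{F_q(w),\ \frac{a\gamma}{3}\|w-w^\circ\|\Big\}.
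$$

These functions are nonnegative, convex and $1$-Lipschitz, and $F(w^\circ)=0$.

Convolve $F$ with the uniform law on the ball of radius $\varrho/2$, and then with a symmetric $C^\infty$ density supported in that ball. Call the result $f$, and obtain $f^{(i)}$ from $F_i$ in the same way. These functions are convex, $C^\infty$ and $1$-Lipschitz, and their gradients are $2d/\varrho$-Lipschitz. Also $F\le f\le F+\varrho$. Every record of the dataset equals $f$.

### Appendix D.2. Theory

**Step 1: $G$ is small.** Put $\tau=q^{1/3}\sigma\le1/(4\sqrt d)$. We have

$$
F(w)\ge\tfrac12\mathrm{dist}(w,V)+\tfrac{a\gamma}6\|w-w^\circ\|,\qquad
\langle Z,w-w^\circ\rangle\le\|Z\|\,\mathrm{dist}(w,V)+\|\Pi_VZ\|\,\|w-w^\circ\|.
$$

With probability at least $1-2e^{-m/2}$, both $\|Z\|\le2\sqrt d$ and $\|\Pi_VZ\|\le2\sqrt m$ hold. On this event $\langle\tau Z,w-w^\circ\rangle\le F(w)$ for all $w$. Replacing $w^*$ by $w^\circ$ in the linear term of (1) does not change $G$. Since $\tilde f\ge F-\varrho$, the Cauchy–Schwarz inequality gives

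$$
G(\tau)\le\varrho+e^{-m/4}\le2\varrho.
$$

**Step 2: locality.** Define two subsets of $\mathcal W$:

$$
\mathcal A_i=\{w:\mathrm{dist}(w,V)\le4a,\ \langle e_i,w\rangle\ge\gamma/2\},\qquad
\mathcal B_i=\{w:|\langle e_j,w\rangle|>a\text{ for some }j>i\}.
$$

Let $w\in\mathcal W\setminus(\mathcal A_i\cup\mathcal B_i)$ and $\|w'-w\|\le2\varrho$. We claim that $F(w')=F_i(w')$.

If $\mathrm{dist}(w,V)>4a$, the distance term at $w'$ is at least $3a$ and dominates all the other terms. Otherwise $\langle e_i,w\rangle<\gamma/2$, so

$$
b_i-\langle e_i,w'\rangle\ge b_i-\gamma/2-2\varrho.
$$

The right side is at least $b_j+a+2\varrho\ge b_j-\langle e_j,w'\rangle$ for every $j>i$. It is also at least $\gamma\ge\gamma\|w'-w^\circ\|/3$. This proves the claim. Hence $f=f^{(i)}$ in a neighborhood of $w$.

Call a run *successful* if $\tilde f(\hat w)\le a\gamma/2$. In that case $F(\hat w)\le a\gamma$, so $\hat w\in\mathcal A_i$ for every $i$.

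**Step 3: a successful run visits every $\mathcal A_i\setminus\mathcal B_i$.** Give step $t$ the mass $p_t/K$. Append a final step of mass $1$, with both points equal to $\hat w$ and no message. The total mass is at most $2$. Put $\varepsilon=e^{-q/6}$ and fix $i$.

Call a step *active* if one of its points lies in $\mathcal A_i\cup\mathcal B_i$, and *early* if one lies in $\mathcal B_i$. Stop at the first step at which the cumulative mass of active steps reaches $\varepsilon$, before the message of that step is sent. Let $E_i$ be the event that this stop occurs and that the early steps up to and including it have mass at least $\varepsilon/2$.

Suppose first that all records equal $f^{(i)}$. Given $V,e_1,\dots,e_i$, the transcript is independent of $e_{i+1},\dots,e_q$. Each of these vectors is uniform on the unit sphere of a space of dimension at least $m-q$. By Lemma A1(2) and a union bound, each query point lies in $\mathcal B_i$ with probability at most $e^{-q/3}$. Markov's inequality gives $\Pr(E_i)\le8e^{-q/6}$.

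Now fix $V$ and all the $e_j$, and compare the stopped transcripts under $f$ and $f^{(i)}$. By Step 2, only active steps contribute to their divergence. Step $t$ contributes at most $p_t\mu^2s^2/2$, which is its mass divided by $2\sigma^2$. The active steps whose messages are sent have total mass less than $\varepsilon$. By Pinsker's inequality, under $f$,

$$
\Pr(E_i)\le8e^{-q/6}+\sqrt\varepsilon/\sigma.
$$

Since $1/\sigma$ is polynomial in $q$, we get $\Pr(\bigcup_iE_i)=o(1)$.

In a successful run the stop occurs for every $i$, at the latest in the final step. If no $E_i$ occurs, then for every $i$ the steps with a point in $\mathcal A_i\setminus\mathcal B_i$ have mass at least $\varepsilon/2$.

Given the transcript, draw $w_1,\dots,w_q$ independently, each time choosing a step in proportion to its mass and then one of its two points uniformly. For a successful run outside $\bigcup_iE_i$, with conditional probability at least $(\varepsilon/8)^q$,

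$$
w_i\in\mathcal A_i\setminus\mathcal B_i\quad\text{for all }i.\tag{A7}
$$

**Step 4: these points reveal much of $V$.** Call $X=[w_1,\dots,w_q]$ *revealing* if its columns are within $4a$ of $V$ and its $(q/2)$-th largest singular value is at least $q^{-5}$.

Condition (A7) implies that $X$ is revealing. To see this, consider the lower triangular part of the matrix $(\langle w_i,e_j\rangle)_{ij}$. Its determinant is at least $(\gamma/2)^q$, and its norm is at most $\sqrt q$. Its $(q/2)$-th singular value is therefore at least $\gamma^2/(4\sqrt q)$. The strictly upper triangular part has norm at most $qa=q^{-5}$. Since the $e_j$ are orthonormal, the $(q/2)$-th singular value of $X$ is at least $q^{-9/2}/4-q^{-5}\ge q^{-5}$.

A fixed matrix is revealing for a random $V$ with probability at most $e^{-qd/10}$. Indeed, its first $q/2$ left singular vectors must all lie within $4a\sqrt q\,q^5\le1/2$ of $V$. By rotation invariance we may fix $V$ and draw these vectors one at a time, each uniformly from the unit sphere orthogonal to the previous ones. The projection of $V$ onto that orthogonal complement has dimension at most $m=o(d)$. By Lemma A1(2), each vector has conditional probability at most $e^{-d/5}$ of lying within $1/2$ of $V$.

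**Step 5: the information bound.** Let $Y$ be the transcript. Let $E$ be the event, determined by $(V,Y)$, that the sampled matrix is revealing with conditional probability at least $(\varepsilon/8)^q$. If $V$ and $Y$ were independent, Markov's inequality would bound the probability of $E$ by

$$
e^{-qd/10}(8/\varepsilon)^q\le e^{-qd/11}.
$$

Apply Lemma A2(1), taking for $Q$ the law of the transcript when all messages are pure noise. This gives

$$
I(V;Y)\le\sum_t\frac{p_t\mu^2s^2}{8}\le\frac1{8\sigma^2}\le8q^{2/3}d.
$$

Lemma A2(3) now yields $\Pr(E)=O(q^{-1/3})$.

By Steps 3 and 4, success implies $E\cup\bigcup_iE_i$, so it has probability $o(1)$. Averaged over the construction, $\mathbb E\tilde f(\hat w)\ge(1-o(1))\,a\gamma/2\ge q^{-8}/4$. Some realization of $V,e_1,\dots,e_q$ attains this bound, and Step 1 holds for every realization. ∎
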